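\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\SIC}{\mathrm{SIC}}
\DeclareMathOperator{\Exp}{{\mathbb E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{Capacity Region of $K$-User Gaussian Degraded Interference Channels: Exact Above $\log_2 3$ Bits per User and Within $0.23$ Bit Everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the capacity region of the real $K$-user Gaussian degraded interference channel, whose sum capacity was found by Jose and Vishwanath. We describe a union of polytopes that is achieved by layered Gaussian codes and successive decoding, and prove three converse results for every $K$. First, for all channel parameters, the union decides achievability exactly whenever each user other than the one with the strongest receiver has rate zero or rate above $\log_2 3\approx1.585$ bits. Second, the union is the entire capacity region if each of these users has a signal-to-interference-plus-noise ratio (SINR) of at least $8$ under full-power successive interference cancellation. Third, for all parameters and all rates, the union is within $0.23$ bit per user of the capacity region. Under the same SINR condition, and for receiver gains of distinct magnitudes, we also find exactly which weighted sum rates are maximized by successive interference cancellation. The converses rest on a genie-aided bound for channels with non-Gaussian additive noise.
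\end{abstract}

\section{Introduction}
The interference channel is the basic model of independent links that share a medium, and its capacity region is known in few cases. The Gaussian degraded channel is a natural test case, because every receiver sees the same sum of signals and only the noise levels differ. With two users it is equivalent to the Z-channel with weak interference \cite{Costa85}. For this channel, the sum capacity is classical \cite{Sato,Sason}, and the corner point at which the interfered user has full rate was settled in \cite{PW}. The best region achievable with Gaussian Han--Kobayashi signaling is also known \cite{noiseberg,CGNN}. Outer bounds based on auxiliary receivers show that the boundary has a kink at the sum-capacity point \cite{GN,GNN}. The rest of the boundary, including the slope at that point \cite{CN}, is discussed as an open problem in \cite{Liu}.

For more than two users, Jose and Vishwanath \cite{JV} proved that successive interference cancellation (SIC) achieves the sum capacity of every Gaussian degraded channel. Tuninetti \cite{Tuninetti} gave two further proofs, a broadcast outer bound, and an extension to a class of channels of higher rank. Other extensions cover general degraded networks \cite{FK} and further conditions under which simple interference-decoding schemes are optimal \cite{CMB}. These capacity results all concern the sum rate. They do not say how rate can be traded among the users.

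The difficulty in going beyond the sum rate is that a user can shape its codebook to reduce the harm it does to weaker receivers. A converse must therefore control non-Gaussian interference in high dimension. Gaussian optimality cannot be taken for granted here. It fails for the two-user degraded channel when power control is excluded \cite{Liu}, and a counterexample with power control has been reported for a two-sided channel \cite{Wydaeghe}. The general characterization proposed in \cite{Cioffi} is stated for prescribed signaling ensembles that are independent across channel uses. The converses below apply to arbitrary codes.

Our first goal is an upper bound on the information that can pass through additive non-Gaussian noise, in terms of the Fisher information of the noise. The bound equals the Gaussian capacity formula when the product of signal power and Fisher information is at least $8$. It is within $0.23$ bit of that formula otherwise.

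Our second and main goal is to replace the sum capacity of \cite{JV} by the capacity region. We show that $K-1$ Fisher informations extracted from a code control the rate sums of all $2^K-1$ subsets of users at once, and that these bounds are met by a greedy assignment of power levels to users. Call a user \emph{regular} if it has the strongest receiver, or its rate is zero, or its rate exceeds $\log_2 3$ bits, or its SINR under full-power SIC is at least $8$. Theorem~\ref{thm:main} characterizes achievability exactly when all users are regular. In the remaining cases it loses at most $0.23$ bit for each user that is not regular, and nothing for the others. Theorem~\ref{thm:weights} lists the weighted sum rates for which SIC is optimal, assuming the SINR condition and distinct noise levels. We do not obtain the exact boundary when some user is not regular.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:bound} proves the bound for non-Gaussian noise, and Section~\ref{sec:region} applies it to degraded channels. Section~\ref{sec:conclusion} concludes.

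\section{System Model}
\label{sec:model}
There are $K$ transmitter-receiver pairs with independent, uniformly distributed messages. The channel is real, with input power $P$, noise variance $N$, and gain matrix $\bH=\ba\bb^*$ of rank one. A user with $a_kb_k=0$ has rate zero and can be deleted, so we assume $0<a_1^2\le\dots\le a_K^2$ and $b_k\neq0$. After scaling inputs and outputs, receiver $k$ observes
\begin{equation}
\label{eq:channel}
Y_k=X_1+\dots+X_K+Z_{N_k},
\end{equation}
where $X_k\in\bbR^n$ is the codeword of user $k$, $|X_k|^2\le nP_k$, and
\[
P_k=b_k^2P,\qquad N_k=N/a_k^2,\qquad N_1\ge\dots\ge N_K>0.
\]
Throughout, $Z_t$ denotes an $\mathcal N(0,t\bI)$ vector independent of the signals. The capacity region $\calC$ is the closure of the set of rate tuples achievable with vanishing average error probability. It is convex, and it is closed under lowering rates.

Let $Q_k=P_k+\dots+P_K$ and $Q_{K+1}=0$. The SIC scheme of \cite{JV} achieves the rates
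\begin{equation}
\label{eq:sic}
R^{\SIC}_k=\frac12\log\left(1+\frac{P_k}{N_k+Q_{k+1}}\right).
\end{equation}

\subsection{Notation}
Logarithms are natural and rates are in nats unless bits are specified. The transpose is denoted by $^*$. For a set $T$ of users, $R(T)=\sum_{k\in T}R_k$, and likewise for other tuples. For integers $i\le m$, $[i,m]=\{i,\dots,m\}$.

All information quantities are \emph{per dimension}. Thus $h$ and $I$ are differential entropy and mutual information divided by $n$. For random vectors, $\langle A,B\rangle=\Exp[A^*B]/n$ and $\|A\|^2=\langle A,A\rangle$. The score of $U$ given $C$ is $\rho_{U|C}=-\nabla_u\log p(U|C)$, and the Fisher information is $J(U|C)=\|\rho_{U|C}\|^2$.

We use the following standard facts \cite{Stam,Barron,DCT}. They hold for $U$ with finite second moment and finite Fisher information, with or without conditioning.
\begin{itemize}
\item[(F1)] $\langle\rho_U,U\rangle=1$, and $J(U)\,\|U-\Exp U\|^2\ge1$.
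\item[(F2)] $J(U+W)\le J(U)$ if $W$ is independent of $U$, and $1/J(U+Z_t)\ge 1/J(U)+t$.
\item[(F3)] $h(U+Z_t)-h(U)=\frac12\int_0^tJ(U+Z_r)\,dr$.
\item[(F4)] $\Exp[Z_t\,|\,U+Z_t]=t\rho_{U+Z_t}$.
\end{itemize}

\section{Outer Bound for Channels with Non-Gaussian Noise}
\label{sec:bound}
In this section $U=S+Z_{t_0}$, where $t_0>0$ and $S$ takes finitely many values in $\bbR^n$. The vector $U$ stands for interference plus noise. The signal $W$ is independent of $U$ and satisfies $\|W-\Exp W\|^2\le\sigma^2$. We may assume $\Exp W=0$. We bound
\[
I(W;U+W)=h(U+W)-h(U)
\]
in terms of $s=\sigma^2J(U)$.

The argument has two steps. We first construct a genie $C$ such that the residual $U-C$ is conditionally subgaussian. We then show that a subgaussian vector whose variance exceeds the Cram\'er--Rao bound has a proportional excess of entropy. The excess entropy pays for the excess variance in the genie-aided bound.

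\begin{lem}
\label{lem:genie}
There is a random vector $C$, jointly distributed with $U$, such that $U^\circ=U-C$ satisfies
\begin{equation}
\label{eq:subg}
\Exp\left[e^{\theta^*U^\circ}\,\middle|\,C\right]\le e^{|\theta|^2/2}\qquad\text{for all }\theta\in\bbR^n.
\end{equation}
Moreover, with $J=J(U)$, $L=J(U^\circ|C)$, $\eta=L-J$ and $D=\|U^\circ\|^2$,
\begin{equation}
\label{eq:excess}
0\le\eta\le1,\qquad LD-1\ge\eta(L-1)^2/J.
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $p$ be the density of $U$ and $\phi$ the standard Gaussian density. For a measure $\nu$ of mass at most one, put $g_\nu(x)=\int\phi(x-c)\,\nu(dc)$. These measures form a vaguely compact set. The functional $\Exp\log g_\nu(U)$ is upper semicontinuous on this set by Fatou's lemma, and it is finite at a point mass. It therefore has a maximizer $\nu$, which must have mass one. Write $g=g_\nu$.

Replace $\nu$ by $(1-\epsilon)\nu+\epsilon\delta_c$, divide the change in the functional by $\epsilon$, and let $\epsilon\downarrow0$. The integrands are bounded below by $\epsilon^{-1}\log(1-\epsilon)$, so Fatou's lemma gives
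\[
\Gamma(c):=\int\frac{p(x)\phi(x-c)}{g(x)}\,dx\le1\qquad\text{for all }c.
\]
Since $\int\Gamma\,d\nu=1$, we have $\Gamma=1$ $\nu$-almost everywhere. Hence we can let $C\sim\nu$ and let $U$ have conditional density $p(x)\phi(x-c)/g(x)$ given $C=c$. The marginal density of $U$ is then $p$, and
\[
\Exp\left[e^{\theta^*U^\circ}\,\middle|\,C=c\right]=e^{|\theta|^2/2}\,\Gamma(c+\theta)\le e^{|\theta|^2/2}.
\]
This proves (\ref{eq:subg}). Expanding at $\theta=0$ shows that $D\le1$.

Put $\hat U=\Exp[U^\circ|U]=-\nabla\log g(U)$. Differentiating the conditional density gives
\[
\rho_{U^\circ|C}=\rho_U+(U^\circ-\hat U).
\]
The last term is orthogonal to all functions of $U$. Therefore $\eta=\|U^\circ-\hat U\|^2$ and $D=\eta+\|\hat U\|^2$, so $0\le\eta\le1$. By (F1),
\[
1=\langle\rho_{U^\circ|C},U^\circ\rangle=\langle\rho_U,\hat U\rangle+\eta.
\]
The Cauchy--Schwarz inequality now yields $D\ge\eta+(1-\eta)^2/J$. Finally,
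\[
(J+\eta)\left(\eta+\frac{(1-\eta)^2}{J}\right)-1=\frac{\eta(J+\eta-1)^2}{J},
\]
which gives (\ref{eq:excess}).
\end{IEEEproof}

\begin{lem}
\label{lem:entropy}
Let $L\ge5$. Suppose that $\Exp[e^{\theta^*V}|C]\le e^{L|\theta|^2/2}$ for all $\theta$, that $J(V|C)=1$, and that $\|V\|^2=1+\kappa$. Then
\[
2h(V|C)\ge\log(2\pi e)+\frac{\kappa}{L+1}.
\]
\end{lem}

\begin{IEEEproof}
By (F1), $\kappa\ge0$. Let $G$ be standard Gaussian and independent of $(V,C)$. For $0<u\le1$ define
\[
A_u=\sqrt u\,V+\sqrt{1-u}\,G,\qquad B_u=\sqrt{1-u}\,V-\sqrt u\,G,\qquad \delta(u)=2h(A_u|C)-\log(2\pi e).
\]
We have $\delta(u)\ge\log(1-u)$, so $\liminf_{u\downarrow0}\delta(u)\ge0$. The vector $A_u/\sqrt u$ has the form $V+Z_{(1-u)/u}$. By (F3) and (F2), $\delta$ is continuous on $(0,1]$, and for $u<1$
\begin{equation}
\label{eq:deltaprime}
\delta'(u)=\frac{1-J(A_u|C)}{u}\ge0.
\end{equation}

Fix $u\in(0,1)$. The map $(V,G)\mapsto(A_u,B_u)$ is orthogonal, and $B_u$ has the same conditional law as $A_{1-u}$. Hence
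\begin{equation}
\label{eq:Iupper}
2I(A_u;B_u|C)=\delta(u)+\delta(1-u)-\delta(1)\le\delta(u).
\end{equation}
For a lower bound, note that $\Exp[e^{\theta^*B_u}|C]\le e^{v|\theta|^2/2}$ with $v=(1-u)L+u$. By the variational formula for relative entropy, the divergence of the law of $B_u$ given $(A_u,C)$ from its law given $C$ is at least $\theta^*\Exp[B_u|A_u,C]-v|\theta|^2/2$ for every $\theta$. Maximizing over $\theta$ and averaging, we get
\begin{equation}
\label{eq:Ilower}
2I(A_u;B_u|C)\ge\|\Exp[B_u|A_u,C]\|^2/v.
\end{equation}
Now $B_u=\sqrt{(1-u)/u}\,A_u-G/\sqrt u$, and (F4) gives $\Exp[G|A_u,C]=\sqrt{1-u}\,\rho_{A_u|C}$. Using (F1) and (\ref{eq:deltaprime}),
\[
\|\Exp[B_u|A_u,C]\|^2=\frac{1-u}{u}\|A_u-\rho_{A_u|C}\|^2=\frac{1-u}{u}\big(u\kappa-1+J(A_u|C)\big)=(1-u)\big(\kappa-\delta'(u)\big).
\]
Together with (\ref{eq:Iupper}) and (\ref{eq:Ilower}), this gives
\[
\delta'(u)+\left(L+\frac{u}{1-u}\right)\delta(u)\ge\kappa.
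\]
Multiply by $e^{(L-1)u}/(1-u)$ and integrate over $(0,1/2)$. With $z=1/2-u$, the result is
\[
\delta(1)\ge\delta(1/2)\ge\kappa\lambda(L),\qquad\lambda(L)=\int_0^{1/2}\frac{e^{-(L-1)z}}{1+2z}\,dz.
\]

It remains to show that $(L+1)\lambda(L)\ge1$. We have
\[
e^{(L+1)/2}\big((L+1)\lambda(L)-1\big)=\int_0^{1/2}(L+1)e^{(L+1)(1/2-z)}\left(\frac{e^{2z}}{1+2z}-1\right)dz-1.
\]
The right side increases with $L$, so it suffices to check $L=5$. In terms of the exponential integral $E_1(x)=\int_x^\infty e^{-y}\,dy/y$, we have $6\lambda(5)=3e^2(E_1(2)-E_1(4))$. The tabulated values $E_1(2)=0.048900\ldots$ and $E_1(4)=0.003779\ldots$ \cite{AS} give
\[
6\lambda(5)>3\times7.389\times0.04512>1.
\]
This proves the lemma.
\end{IEEEproof}

These two lemmas give the Gaussian formula for large $s$.

\begin{lem}
\label{lem:exact}
If $s\ge8$, then $I(W;U+W)\le\frac12\log(1+s)$.
\end{lem}

\begin{IEEEproof}
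Scaling $U$ and $W$ by a common factor changes neither side. We may therefore assume $J(U)=5$ and $\sigma^2=s/5$. Take $C$ from Lemma~\ref{lem:genie}, with $(U,C)$ independent of $W$. Then $L=5+\eta$, and
\begin{equation}
\label{eq:kappa}
\kappa:=LD-1\ge\eta(4+\eta)^2/5.
\end{equation}
Give $C$ to the receiver, and apply Lemma~\ref{lem:entropy} to $V=\sqrt L\,U^\circ$:
\begin{align*}
2I(W;U+W)&\le2h(U^\circ+W|C)-2h(U^\circ|C)\\
&\le\log\big(L(D+\sigma^2)\big)-\frac{\kappa}{6+\eta}\\
&=\log(1+s)+\log(1+x)-\frac{\kappa}{6+\eta},\qquad x=\frac{\kappa+\eta s/5}{1+s}.
\end{align*}
Since $\kappa\ge\eta/5$, the quantity $x$ is nonincreasing in $s$. From $s\ge8$ and (\ref{eq:kappa}),
\[
x\le x_1:=\frac\kappa9\left(1+\frac{8}{(4+\eta)^2}\right)=\frac{\kappa}{6+\eta}\left(1+\frac{\eta^2(5+\eta)}{9(4+\eta)^2}\right)\le\frac{\kappa}{6+\eta}\left(1+\frac\eta8\right),
\]
where the last step uses $0\le\eta\le1$. Also $x_1\ge\kappa/9\ge\eta/3$, so $\sqrt{1+x_1}\ge1+\eta/8$. The elementary inequality $\log(1+x_1)\le x_1/\sqrt{1+x_1}$ now gives $\log(1+x)\le\kappa/(6+\eta)$, as required.
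\end{IEEEproof}

The next lemma covers all values of $s$, at the price of the constant
\[
\gamma=\tfrac12(1-\log2)\text{ nats}=0.2213\ldots\text{ bit}.
\]

\begin{lem}
\label{lem:gap}
For every $s>0$, $I(W;U+W)\le\frac12\log(1+s)+\gamma$.
\end{lem}

\begin{IEEEproof}
Let $J=J(U)$, let $e^{-F_t}$ be the density of $U+Z_t$, and put $\Phi(t)=\Exp F_t(U)/n$. Then $\Phi(0)=h(U)$. As for any Gaussian mixture, $\nabla^2F_t\preceq\bI/t$. Since $W$ has zero mean and is independent of $U$,
\[
h(U+W)\le\Exp F_t(U+W)/n\le\Phi(t)+\sigma^2/(2t).
\]
The heat equation gives $\partial_tF_t=\frac12(\Delta F_t-|\nabla F_t|^2)$. The derivatives of $F_t$ grow at most linearly in space, so we may differentiate under the expectation and integrate by parts. Put
\[
\omega=\Exp\Delta F_t(U)/n=\langle\rho_U,\nabla F_t(U)\rangle.
\]
Then $\omega\le1/t$ and $\|\nabla F_t(U)\|^2\ge\omega^2/J$. Thus $\Phi'(t)\le\frac12(\omega-\omega^2/J)$. This is at most $J/8$ for all $t$, and at most $\frac12(1/t-1/(Jt^2))$ for $t\ge2/J$.

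If $s\ge1$, take $t=(1+s)/J$. Integration gives
\[
I(W;U+W)\le\frac{s}{2(1+s)}+\frac14+\frac12\log\frac{1+s}{2}+\frac12\left(\frac1{1+s}-\frac12\right)=\frac12\log(1+s)+\gamma.
\]
If $s\le1$, take $t=2\sqrt s/J$ to get $I(W;U+W)\le\sqrt s/2$. This suffices, because $\sqrt s-\log(1+s)$ is increasing and equals $2\gamma$ at $s=1$.
\end{IEEEproof}

For $s<8$, Lemma~\ref{lem:exact} can still be applied after enlarging $\sigma^2$. We have thus proved the following.

\begin{thm}
\label{thm:noise}
For $U$ and $W$ as above and every dimension $n$,
\[
I(W;U+W)\le\psi\big(\sigma^2J(U)\big),\qquad\psi(s)=\min\left\{\tfrac12\log(1+\max\{s,8\}),\ \tfrac12\log(1+s)+\gamma\right\}.
\]
The function $\psi$ is continuous, and $\psi(s)=\frac12\log(1+s)$ for $s\ge8$.
\end{thm}

We now relate this bound to earlier work. For white Gaussian $W$, the bound $\frac12\log(1+s)$ follows at once from (F2) and (F3). The reverse entropy power inequality of Courtade \cite{Courtade} allows a general $W$, but it involves $J(W)$, which is infinite for a codeword. Liu \cite{Liu} identified the trade-off between $h(U+W)-h(U)$ and $J(U)$ as a limiting case of the Z-channel problem and studied the local optimality of Gaussian laws for it.

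The ingredients of the proof also have precedents. The condition $\Gamma\le1$ is the classical optimality condition of rate-distortion theory \cite{Blahut}. Lemma~\ref{lem:entropy} is a stability estimate for the logarithmic Sobolev inequality, and decomposing a measure into a mixture to obtain such estimates is an idea of Eldan, Lehec and Shenfeld \cite{ELS}. Rotating a pair of independent vectors is a standard device in proofs of Gaussian optimality \cite{GengNair}.

\begin{rem}
\label{rem:threshold}
The bound $\frac12\log(1+s)$ cannot hold for all $s$. Let $U$ be (approximately) Gaussian, with unit variance in a fraction $\theta$ of the coordinates and very large variance in the others. Put all the signal power in the first group. The information then approaches $\frac\theta2\log(1+s/\theta^2)$. For $\theta$ slightly below one, this exceeds $\frac12\log(1+s)$ whenever $\log(1+s)<2s/(1+s)$, that is, for $s<3.92\ldots$. We do not claim that $8$ is the best threshold.
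\end{rem}

\section{Capacity Region of $K$-user Degraded Interference Channels}
\label{sec:region}
We picture the received power as a stack of levels $z\ge0$, cut into layers by thresholds taken from
\[
\calQ=\{q:\ q_1\ge\dots\ge q_K=0,\ \ q_k\le Q_{k+1}\text{ for all }k\}.
\]
Receiver $k$ will decode every level above $q_k$. The weakest receiver that decodes level $z$, and the rate per unit power at that level, are
\[
j(z)=\min\{j:q_j\le z\},\qquad w_q(z)=\frac{1}{2(z+N_{j(z)})}.
\]
The function $w_q$ is decreasing. For a nonempty set $T$ of users with largest element $m$, define
\begin{equation}
\label{eq:f}
f_q(T)=\int_{q_m}^{q_m+P(T)}w_q(z)\,dz,
\end{equation}
and let
\begin{equation}
\label{eq:R}
\calR(q)=\{R\ge0:\ R(T)\le f_q(T)\text{ for all nonempty }T\},\qquad\calR=\bigcup_{q\in\calQ}\calR(q).
\end{equation}
Since $w_q$ is positive and decreasing, $f_q(T')\le f_q(T)$ for $T'\subseteq T$. For $1\le j\le m$, write
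\[
s_q(T,j)=\frac{P(T)+N_j-N_m}{N_m+q_m},\qquad\Lambda_q(j,m)=\frac12\sum_{l=j}^{m-1}\log\frac{N_l+q_l}{N_{l+1}+q_l}.
\]
Evaluating (\ref{eq:f}) one layer at a time gives the closed form
\begin{equation}
\label{eq:closed}
f_q(T)=\tfrac12\log\big(1+s_q(T,j)\big)-\Lambda_q(j,m),\qquad j=j\big(q_m+P(T)\big)\le m.
\end{equation}

\subsection{Achievability}
The scheme uses rate splitting \cite{RU} and a greedy allocation of interference levels, as Tse and Hanly \cite{TH} did for multiple-access channels. The additional constraint here is that user $k$ may not use the levels below $q_k$.

\begin{lem}
\label{lem:levels}
Let $q\in\calQ$. Let $A_1,\dots,A_K$ be disjoint, where $A_k\subseteq[q_k,\infty)$ is a finite union of half-open intervals of total length $P_k$. Then the tuple with entries $\int_{A_k}w_q(z)\,dz$ belongs to $\calC$.
\end{lem}

\begin{IEEEproof}
Cut the sets $A_k$ into finitely many pieces $[z,z')$ on which $j(\cdot)$ is constant. For each piece, its owner sends an independent Gaussian codeword of power just below $z'-z$ and rate just below
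\[
\frac12\log\frac{z'+N_{j(z)}}{z+N_{j(z)}}=\int_z^{z'}w_q.
\]
Receiver $k$ decodes and subtracts the pieces in $[q_k,\infty)$ from the top down. These include all its own pieces. When it reaches $[z,z')$, the other remaining pieces have total power at most $z$. Also $j(z)\le k$, so $N_k\le N_{j(z)}$. Each step therefore succeeds with probability tending to one.
\end{IEEEproof}

The choice $q_k=Q_{k+1}$, $A_k=[Q_{k+1},Q_k)$ gives the SIC rates (\ref{eq:sic}).

\begin{lem}
\label{lem:inner}
$\calR\subseteq\calC$.
\end{lem}

\begin{IEEEproof}
Fix $R\in\calR(q)$ and a weight vector $\mu\ge0$. Serve the users in order of decreasing weight. When user $k$ is served, let $A_k$ be the lowest free part of $[q_k,\infty)$ of total length $P_k$. Let $R'\in\calC$ be the tuple given by Lemma~\ref{lem:levels}.

Let $B$ be the set of the first $i$ users served, and split $\bigcup_{k\in B}A_k$ into maximal intervals. For $k\in B$, every level from $q_k$ to the top of $A_k$ is occupied by users in $B$. So $q_k$ and $A_k$ lie in the same maximal interval, and the intervals partition $B$ into groups. The interval of a group $T$ has length $P(T)$. It contains $q_k$ for each $k\in T$, and it contains no level below $\min_{k\in T}q_k=q_{\max T}$. It therefore starts at $q_{\max T}$, and $R'(T)=f_q(T)\ge R(T)$. Adding over the groups gives $R'(B)\ge R(B)$.

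This holds for every $i$, so summation by parts gives $\mu^*R'\ge\mu^*R$. The region $\calC$ is closed, convex, and closed under lowering rates, and $\mu\ge0$ was arbitrary. Hence $R\in\calC$.
\end{IEEEproof}

\subsection{Outer Bound}
We must associate with an arbitrary code one threshold vector that works for all subsets of users. Put $\psi_m=\psi$ for $m<K$, and $\psi_K(s)=\frac12\log(1+s)$.

\begin{lem}
\label{lem:outer}
For every $R\in\calC$ there is a $q\in\calQ$ such that, for every nonempty $T$ with largest element $m$ and every $1\le j\le m$,
\begin{equation}
\label{eq:outer}
R(T)\le\psi_m\big(s_q(T,j)\big)-\Lambda_q(j,m).
\end{equation}
\end{lem}

\begin{IEEEproof}
Take a sequence of codes with rates tending to $R$ and error probabilities tending to zero. For the code of length $n$, the codewords $X_k$ are independent and take finitely many values. Put $S_k=X_k+\dots+X_K$ and $S_{K+1}=0$, and define
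\begin{equation}
\label{eq:qdef}
q_k=\frac{1}{J(S_{k+1}+Z_{N_k})}-N_k.
\end{equation}
Then $q_K=0$, and (F1) gives $q_k\le Q_{k+1}$. For $k<K$, (F2) gives
\[
N_k+q_k\ge\frac1{J(S_{k+2}+Z_{N_k})}\ge\frac1{J(S_{k+2}+Z_{N_{k+1}})}+N_k-N_{k+1}=N_k+q_{k+1}.
\]
So $q\in\calQ$.

Let $l<K$, let $V$ be any sum of codewords with distinct indices above $l$, and let $N_{l+1}\le t\le N_l$. By (F2),
\[
\frac1{J(V+Z_t)}\le\frac1{J(S_{l+1}+Z_t)}\le\frac1{J(S_{l+1}+Z_{N_l})}-(N_l-t)=q_l+t.
\]
Integrating with (F3), we obtain
\begin{equation}
\label{eq:noisegap}
h(V+Z_{N_l})-h(V+Z_{N_{l+1}})\ge\frac12\log\frac{N_l+q_l}{N_{l+1}+q_l}.
\end{equation}

Now fix $T$, $m$ and $j$. For $1\le k\le m+1$ let
\[
V_k=S_{m+1}+\sum_{i\in T,\ i\ge k}X_i.
\]
Give receiver $k\in T$ all the codewords that do not appear in $V_k$, and reduce its noise variance to $N_{\max\{k,j\}}$. Fano's inequality gives
\[
R_k\le h\big(V_k+Z_{N_{\max\{k,j\}}}\big)-h\big(V_{k+1}+Z_{N_{\max\{k,j\}}}\big)+o(1).
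\]
For $k\le m$ outside $T$, this difference of entropies is zero. Summing over $k=1,\dots,m$ and regrouping,
\[
R(T)\le h(V_1+Z_{N_j})-h(S_{m+1}+Z_{N_m})-\sum_{l=j}^{m-1}\Big[h(V_{l+1}+Z_{N_l})-h(V_{l+1}+Z_{N_{l+1}})\Big]+o(1).
\]
By (\ref{eq:noisegap}), the sum is at least $\Lambda_q(j,m)$. The first two terms equal $h(U+W)-h(U)$, where
\[
U=S_{m+1}+Z_{N_m},\qquad W=\sum_{k\in T}X_k+Z_{N_j-N_m},
\]
with independent noise vectors. Here $J(U)=1/(N_m+q_m)$ and $\|W-\Exp W\|^2\le P(T)+N_j-N_m$. So $h(U+W)-h(U)\le\psi_m(s_q(T,j))$. This is Theorem~\ref{thm:noise} if $m<K$. If $m=K$, then $U$ is Gaussian and it is the usual maximum-entropy bound.

Finally, $\calQ$ is compact and the right side of (\ref{eq:outer}) is continuous in $q$. Passing to a subsequence along which $q$ converges removes the $o(1)$ terms.
\end{IEEEproof}

\subsection{Capacity Region}
Given a tuple $R\ge0$, call user $k$ \emph{regular} if at least one of the following holds:
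\begin{equation}
\label{eq:regular}
k=K,\qquad R_k=0,\qquad R_k>\log3,\qquad P_k\ge8(N_k+Q_{k+1}).
\end{equation}
The inner and outer bounds combine into our main result.

\begin{thm}
\label{thm:main}
Consider any $K$-user Gaussian degraded interference channel (\ref{eq:channel}), and let $\calR$ be given by (\ref{eq:R}).
\begin{enumerate}
\item[(a)] A tuple $R$ for which every user is regular belongs to $\calC$ if and only if it belongs to $\calR$.
\item[(b)] If $P_k\ge8(N_k+Q_{k+1})$ for all $k<K$, then $\calC=\calR$.
\item[(c)] In all cases $\calR\subseteq\calC$. If $R\in\calC$, then $\tilde R\in\calR$, where $\tilde R_k=R_k$ for regular users and $\tilde R_k=\max\{R_k-\gamma,0\}$ for the others. Here $\gamma<0.23$ bit.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Parts (a) and (b) follow from (c), and $\calR\subseteq\calC$ is Lemma~\ref{lem:inner}. Let $R\in\calC$, and take $q$ from Lemma~\ref{lem:outer}.

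Suppose that $m<K$ is regular and $R_m>0$. We claim that $P_m\ge8(N_m+q_m)$. Under the last condition in (\ref{eq:regular}), this follows from $q_m\le Q_{m+1}$. Otherwise $R_m>\log3$. The bound (\ref{eq:outer}) with $T=\{m\}$ and $j=m$ reads $R_m\le\psi(P_m/(N_m+q_m))$, and $\psi\le\log3$ on $[0,8]$. The claim follows. Consequently $s_q(T,j)\ge8$ whenever $\max T=m$.

We now check that $\tilde R(T)\le f_q(T)$ for each $T$. Since $f_q$ is nonnegative and monotone under inclusion, we may assume that $\tilde R_k>0$ for all $k\in T$. Let $m=\max T$, and use (\ref{eq:outer}) with the index $j$ of (\ref{eq:closed}). If $m$ is regular, then $\psi_m$ equals $\frac12\log(1+s)$ at $s=s_q(T,j)$, so $\tilde R(T)\le R(T)\le f_q(T)$. If $m$ is not regular, then $\tilde R(T)\le R(T)-\gamma\le f_q(T)$. Thus $\tilde R\in\calR(q)$.
\end{IEEEproof}

\begin{rem}
The sum capacity of \cite{JV} is recovered for all parameters. Take $T=[1,K]$ and $j=1$ in (\ref{eq:outer}). The right side is nondecreasing in each $q_l$, and at $q_l=Q_{l+1}$ it equals $\sum_kR_k^{\SIC}$.
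\end{rem}

\begin{rem}
Testing membership in $\calR$ needs no search over $\calQ$. If $\max T=m$, then $f_q(T)$ depends only on $q_1,\dots,q_m$ and is nondecreasing in $q_1,\dots,q_{m-1}$. One can therefore choose $q_1,q_2,\dots$ in turn, taking each $q_m$ as large as $\calQ$ and the constraints with $\max T=m$ allow.
\end{rem}

\begin{rem}
The outer bound always gives $X_1,\dots,X_{k-1}$ to receiver $k$, so it does not depend on the entries of $\bH$ below the diagonal. The coding scheme still works if any of these entries are set to zero, since a receiver can skip the pieces it does not hear. Theorem~\ref{thm:main} therefore holds for these channels too. They include the full-rank triangular channels in \cite[Example~2]{Tuninetti}.
\end{rem}

\subsection{Weighted Sum Capacity}
The theorem of \cite{JV} says that $R^{\SIC}$ maximizes $\mu^*R$ over $\calC$ when all weights are equal. Under the SINR condition we can find all weights with this property. Let
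\[
\alpha_k=\frac1{2(N_k+Q_k)},\qquad\beta_k=\frac1{2(N_k+Q_{k+1})}.
\]

\begin{thm}
\label{thm:weights}
Suppose that $N_1>\dots>N_K$ and that $P_k\ge8(N_k+Q_{k+1})$ for all $k<K$. Let $\mu\ge0$. Then $R^{\SIC}$ maximizes $\mu^*R$ over $\calC$ if and only if
\begin{equation}
\label{eq:weights}
\sum_{l=i}^{j-1}\mu_l(\beta_l-\alpha_l)\le\mu_j(\alpha_j-\alpha_i)\qquad\text{for all }1\le i<j\le K.
\end{equation}
\end{thm}

\begin{IEEEproof}
\emph{Necessity.} Start from the SIC allocation. For $i\le l<j$, move $q_l$ and $A_l$ down by a small $\epsilon>0$. User $j$ gives up $[Q_j-\epsilon,Q_j)$ and takes $[Q_i-\epsilon,Q_i)$ instead. By Lemma~\ref{lem:levels}, up to $O(\epsilon^2)$, each such user $l$ gains $\epsilon(\beta_l-\alpha_l)$ and user $j$ loses $\epsilon(\alpha_j-\alpha_i)$. The other rates do not change. So (\ref{eq:weights}) is necessary.

\emph{Sufficiency.} Assume (\ref{eq:weights}), and let $R\in\calC$. For $0<\tau<1$ put $r=\tau(R-R^{\SIC})$, so that $R^{\SIC}+r\in\calC$ by convexity. We show that $\mu^*r\le O(\tau^2)$. Letting $\tau\to0$ then gives $\mu^*R\le\mu^*R^{\SIC}$.

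Apply Lemma~\ref{lem:outer} to $R^{\SIC}+r$, and write $q_l=Q_{l+1}-\epsilon_l$. Then $\epsilon_l\ge0$ and $\epsilon_K=0$. By the SINR condition, (\ref{eq:outer}) holds with $\frac12\log(1+s)$ in place of $\psi_m(s)$. For $T=[i,m]$ and $j=i$, its right side equals $R^{\SIC}(T)$ when all $\epsilon_l$ vanish. Each term of $\Lambda_q$ is convex in $q_l$, so the case $T=[1,K]$ gives
\[
r([1,K])\le-\sum_{l<K}\epsilon_l(\alpha_{l+1}-\beta_l).
\]
The noise levels are distinct, so $\alpha_{l+1}>\beta_l$. Hence $\epsilon_l=O(\tau)$ for all $l$, and we can linearize (\ref{eq:outer}):
\[
r([i,m])\le\epsilon_m(\beta_m-\alpha_i)-\sum_{l=i}^{m-1}\epsilon_l(\alpha_{l+1}-\beta_l)+O(\tau^2).
\]
With $y_l=r_l-\epsilon_l(\beta_l-\alpha_l)$ and $d_l=\alpha_{l+1}-\alpha_l$, this becomes
\begin{equation}
\label{eq:y1}
y([i,m])\le-\sum_{l=i}^{m-1}d_l(\epsilon_l-\epsilon_m)+O(\tau^2).
\end{equation}
Cut $[i,m]$ after each index $l$ for which $\epsilon_l=\min_{l\le k\le m}\epsilon_k$, and apply (\ref{eq:y1}) to each part. For every $l$, the minimum $\min_{l\le k\le m}\epsilon_k$ is attained at the last index of the part containing $l$. Therefore
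\begin{equation}
\label{eq:y2}
y([i,m])\le-\sum_{l=i}^{m-1}d_l\Big(\epsilon_l-\min_{l\le k\le m}\epsilon_k\Big)+O(\tau^2).
\end{equation}

For $0\le v<\epsilon_l$, let $p(l,v)$ be the first index $k>l$ with $\epsilon_k\le v$. It exists because $\epsilon_K=0$. The term in parentheses in (\ref{eq:y2}) is the length of the set $\{v\in[0,\epsilon_l):p(l,v)\le m\}$. Now write
\[
\mu^*y=\int_0^\infty y(\{l:\mu_l>z\})\,dz,
\]
and apply (\ref{eq:y2}) to each maximal run of consecutive indices in $\{l:\mu_l>z\}$. The indices $l$ and $p(l,v)$ lie in the same run exactly when $z<\min_{l\le k\le p(l,v)}\mu_k$. Integrating over $z$, we obtain
\[
\mu^*r\le\int_0^\infty\sum_{l:\,\epsilon_l>v}\Big[\mu_l(\beta_l-\alpha_l)-d_l\min_{l\le k\le p(l,v)}\mu_k\Big]dv+O(\tau^2).
\]
On a maximal run $[i,j-1]$ of the set $\{l:\epsilon_l>v\}$ we have $p(l,v)=j$. It thus suffices to prove, for all $i\le j$, that
\begin{equation}
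\label{eq:runs}
\sum_{l=i}^{j-1}\Big[\mu_l(\beta_l-\alpha_l)-d_l\min_{l\le k\le j}\mu_k\Big]\le0.
\end{equation}
We use induction on $j-i$, the empty sum being zero. If $\mu_l\ge\mu_j$ for all $l\in[i,j]$, then (\ref{eq:runs}) is (\ref{eq:weights}). Otherwise let $l_0$ be the largest index in $[i,j]$ with $\mu_{l_0}<\mu_j$. The terms with $l>l_0$ have a nonpositive sum by the first case. The term $l=l_0$ equals $\mu_{l_0}(\beta_{l_0}-\alpha_{l_0+1})\le0$. For $l<l_0$, the minimum over $[l,j]$ equals the minimum over $[l,l_0]$, so these terms have a nonpositive sum by induction. This proves (\ref{eq:runs}) and the theorem.
\end{IEEEproof}

\begin{rem}
Equal weights satisfy every inequality in (\ref{eq:weights}) strictly, because $\beta_l<\alpha_{l+1}$. For $K=2$ the condition is
\[
\frac{\mu_1}{\mu_2}\le\frac{(P_1+N_1-N_2)(N_1+P_2)}{P_1(N_2+P_2)},
\]
which is the slope of Gaussian superposition coding studied in \cite{CN}. For $K\ge3$ the conditions on neighboring users are not enough. If they all hold with equality and $\mu\ne0$, then the weights are strictly decreasing and (\ref{eq:weights}) fails for every $j\ge i+2$.
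\end{rem}

\section{Conclusion}
\label{sec:conclusion}
We have extended the sum capacity of the $K$-user Gaussian degraded interference channel to a description of its capacity region by layered Gaussian codes. The description is exact when every user other than the strongest is silent, or has rate above $\log_2 3$ bits, or has SIC SINR at least $8$. It is accurate to $0.23$ bit per user in all other cases, for any number of users. The exact boundary at low rates and low SINR is not settled here. In that range time sharing with power control can help \cite{noiseberg}, so the region $\calR$ will have to be enlarged.

\end{document}
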